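# HOCUS: The Average Shortest Path Length of Unweighted Digraphs in Conditionally Optimal Time

Claude

*Autonomous unpublished manuscript*

*"Now you see it, now you don't."* – traditional

**Abstract.** The average shortest path length $\rho$ of a graph, which is the sum of its betweenness centralities, governs the sample bound of the algorithm SILVAN of Pellegrina and Vandin. To estimate $\rho$ when it is a constant, their method needs a number of sampled paths proportional to the vertex diameter $D$. We determine how far this can be improved on unweighted directed graphs, assuming the All-Nodes $k$-Cycle hypothesis for randomized algorithms. On sparse graphs with $n$ nodes and a given polynomial bound $D$, estimating $\rho$ within $\varepsilon(1+\rho)$, for fixed $\varepsilon\le 1/2$, takes time
$$n^{1\pm o(1)}\min\{\sqrt D,\;n^{2/7}\}.$$
The lower bound holds for acyclic graphs. It also shows that almost-linear time cannot distinguish $\rho\le1$ from $\rho\ge n^{\gamma}$ for any fixed $0<\gamma<2/3$. The upper bound is unconditional: our algorithm HOCUS approximates the sum of all finite distances of any unweighted digraph within a factor $1\pm\varepsilon$ in time $(n+|E|)\,n^{2/7+o(1)}/\varepsilon^2$, with no knowledge of $D$.

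## 1 Introduction

The average length of a shortest path is among the most widely reported statistics of a network [17]. Pellegrina and Vandin [12] gave it an algorithmic role. Let $\rho$ be the average, over ordered pairs of nodes, of the number of internal nodes of a shortest path, where unreachable pairs count as zero. They proved that roughly
$$\frac{2\hat\nu+2\varepsilon/3}{\varepsilon^2}\,\ln\frac{2\rho}{\hat\nu\delta}\tag{1}$$
samples approximate all betweenness centralities within $\varepsilon$ with probability $1-\delta$, where $\hat\nu$ bounds the variances of the estimators. The earlier bound of [13] depends instead on the vertex diameter $D$, which can be far larger than $\rho$.

Using (1) requires an upper bound to $\rho$. Their algorithm SILVAN obtains one from the mean $\tilde\rho$ of $m$ sampled path lengths [12, Section 4.3.3]:
$$\rho\le\tilde\rho+O\!\left(\sqrt{\frac{D\tilde\rho\ln(1/\delta)}{m}}+\frac{D\ln(1/\delta)}{m}\right).\tag{2}$$
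The vertex diameter thus returns, this time linearly. When $\rho=O(1)$, it can still be of order $n^{2/3}$, and every sample may cost a traversal of the graph.

In a connected undirected graph the triangle inequality removes this dependence [5]. For general directed graphs it was not known how much of it is necessary. The case matters: eleven of the eighteen networks analysed in [12] are directed.

**Our contributions.** We answer this question for unweighted digraphs, up to $n^{o(1)}$ factors and under the All-Nodes $k$-Cycle hypothesis of [1].

- We prove a conditional lower bound for arbitrary algorithms (Section 4.1). If $7\theta+3\gamma<2$, then time $O(n^{1+\theta})$ does not suffice to distinguish $\rho\le1$ from $\rho\ge n^\gamma$ on sparse acyclic graphs. Constant accuracy therefore needs time $n^{9/7-o(1)}$. Moreover, in almost-linear time the term $\ln\rho$ in (1) cannot always be certified to be below $(2/3-o(1))\ln n$, even when $\rho\le1$.

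- We give simple unconditional bounds for restricted algorithms (Section 4.2). For $D\le n^{2/3}$, sampling paths needs $\Omega(D)$ samples, as in (2), and sampling complete graph searches needs $\Omega(\sqrt D)$ of them. The latter can be of order $n^{1/3}$.

- We show that the conditional bound is tight for constant accuracy (Section 4.3). Our algorithm HOCUS (*Hubs Obtained from Convex partitions, and Unbiased Sampling*) costs as much as $n^{2/7+o(1)}$ searches, so it beats every algorithm limited to complete searches. Given a bound to $D$, its cost is also at most that of $\tilde O(\sqrt D)$ searches.

## 2 Related work

Indyk [10] and Goldreich and Ron [8] estimate average distances in metric spaces and in connected undirected graphs from random pairs. Chechik, Cohen and Kaplan [5] obtain relative error $\varepsilon$ from $O(\varepsilon^{-2})$ single-source computations. Their method covers strongly connected digraphs through round-trip distances, but it needs a metric.

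For general digraphs, Cohen's sketches [6] and HyperANF [4] estimate the number of pairs within each given distance. A relative error $\varepsilon$ in these counts only guarantees an error of order $\varepsilon D$ in $\rho$. We know of no earlier guarantee for general digraphs whose cost is sublinear in $D$, and of no superlinear lower bound for approximating $\rho$ within large factors.

The closest recent work concerns the *largest* finite distance. Bals et al. [2] approximate it within $n^{1/2+o(1)}$ in near-linear time. Tierno and Yang [15] go below the square root, and exclude a small polynomial factor in near-linear time under a hyperclique hypothesis. These hardness results do not carry over to $\rho$, since the pairs on one shortest path of length $o(n^{2/3})$ contribute $o(1)$ to it.

We borrow several ideas.

- Our reduction uses Behrend's sets [3] to make routes unique, in the manner of Ruzsa and Szemerédi [14] and Hesse [9].
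- Our estimator separates heavy from light nodes, as is done for the average degree in [8].
- Hitting long paths with random nodes goes back to Ullman and Yannakakis [16].
- The partition in Lemma 4.6 and its square-root potential are due to Jambulapati, Liu and Sidford [11], who build on Fineman [7]. Bals et al. [2] applied it to the diameter. We prove the version that we need, in which pivots come from a prescribed set.

The new algorithmic step is to alternate this partition with the removal of nodes of small eccentricity, so that the cost is governed by the sum of the distances (Lemma 4.7).

## 3 Preliminaries

### 3.1 Graphs and Average Shortest Path Length

Throughout, $G=(V,E)$ is a simple unweighted digraph with $n$ nodes. We write $u\leadsto v$ if $u$ reaches $v$ (so $u\leadsto u$), and $d(u,v)$ for the distance. A *search* is a forward or backward breadth-first search. The vertex diameter $D$ is the largest finite distance plus one.

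Let $R$ be the number of pairs $s\ne t$ with $s\leadsto t$, and let $W$ be the sum of their distances. A shortest path from $s$ to $t$ has $d(s,t)-1$ internal nodes. Hence the normalized betweenness centralities $b(v)$ of [12] satisfy
$$\rho=\sum_{v\in V}b(v)=\frac{W-R}{n(n-1)} .$$

Let $e^+(v)$ and $e^-(v)$ be the largest finite distances from $v$ and to $v$, and let $e(v)$ be their maximum. The distances from $v$ include $1,2,\dots,e^+(v)$, so they sum to at least $e^+(v)^2/2$. This proves the following.

**Lemma 3.1.** *For $x>0$, at most $2W/x^2$ nodes have $e^+(v)\ge x$, and the same holds for $e^-$. Hence at most $4W/x^2$ nodes have $e(v)\ge x$.*

We use one algorithm as a black box.

**Lemma 3.2** (Cohen [6]). *Let $r(s)=|\{t:s\leadsto t\}|$. In time $O((n+|E|)\varepsilon^{-2}\log^2n)$ one can compute, with probability at least $1-1/n$, estimates of all $r(s)$ within a factor $1\pm\varepsilon$.*

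### 3.2 The All-Nodes $k$-Cycle Hypothesis

An instance of *All-Nodes $k$-Cycle* is a digraph with parts $V_1,\dots,V_k$, whose edges go from each part to the cyclically next one. The question is whether every node of $V_1$ lies on a $k$-cycle. Let $N$ be the number of nodes plus edges. One search per node solves the problem in time $O(N^2)$.

**Hypothesis 3.3** ([1, Hypothesis 1.3], for randomized algorithms). *For every $\eta>0$ there is a $k$ such that no algorithm solves All-Nodes $k$-Cycle in time $O(N^{2-\eta})$ with error probability at most $1/3$.*

Our reduction is deterministic, so the deterministic form of the hypothesis suffices against deterministic algorithms. We use no other hypothesis.

## 4 The Cost of Estimating the Average Shortest Path Length

Section 4.1 presents the conditional lower bound, Section 4.2 the bounds for restricted algorithms, and Section 4.3 the matching algorithm. The proofs are in the Appendix.

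### 4.1 Lower Bound to the Running Time

Call a graph *sparse* if it has at most $n$ edges.

**Theorem 4.1.** *Assume Hypothesis 3.3, and let $\theta,\gamma,\zeta>0$ satisfy $7\theta+3\gamma<2$. No algorithm with running time $O(n^{1+\theta})$ and error probability at most $1/3$ distinguishes $\rho\le1$ from $\rho\ge n^\gamma$ on sparse acyclic graphs with $D\le n^{2\theta+\gamma+\zeta}$.*

This limits every possible replacement for (2).

**Corollary 4.2.** *Assume Hypothesis 3.3, and let $0<\gamma<2/3$ and $0<\theta<(2-3\gamma)/7$. Suppose that, on every sparse acyclic graph, an algorithm runs in time $O(n^{1+\theta})$ and returns a number $\bar\rho$ with $\Pr(\bar\rho\ge\rho)\ge2/3$. Then there are arbitrarily large such graphs with $\rho\le1$ and $\Pr(\bar\rho\ge n^\gamma)>1/3$.*

On these graphs, plugging $\bar\rho$ into (1) saves only a constant factor over a union bound on the $n$ nodes. The corollary concerns the bound (1) only, and says nothing about SILVAN's stopping rule based on Rademacher averages.

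The difficulty in the reduction is that a long path is easy to notice from its interior. If many nodes were far from the interior in both cases, then $\rho$ would be large in both. We therefore hide both the entrance and the exit of each long path behind a copy of the hard instance.

Let $G_0$ be an instance of All-Nodes $k$-Cycle of size $N$. Split each $v\in V_1$ into a node $v^{\rm start}$, which keeps the outgoing edges, and a node $v^{\rm end}$, which keeps the incoming edges. The resulting graph $C$ is acyclic and has $k+1$ layers. The node $v$ lies on a $k$-cycle of $G_0$ exactly when $v^{\rm start}\leadsto v^{\rm end}$ in $C$.

Fix integers $h$ and $L$, and write $[h]=\{1,\dots,h\}$. Behrend's construction, recalled in Appendix A.1, gives a set $B\subseteq[h]$ of size $h^{1-o(1)}$ such that
$$z_1+z_2+z_3+z_4=4z\ \text{ with }z,z_1,\dots,z_4\in B\quad\Longrightarrow\quad z_1=z_2=z_3=z_4=z.\tag{3}$$

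At each *position* $i\in[5h]$ we create:

- a set $X_i$ of $N$ nodes, each with an edge to a node $s_i$;
- a set $Y_i$ of $N$ nodes, each with an edge from a node $t_i$;
- two copies $C_i$ and $C_i'$ of $C$;
- a directed path $P_i$ on $L$ nodes, a node $\mathrm{in}_i$ with an edge to every node of $P_i$, and a node $\mathrm{out}_i$ with an edge from every node of $P_i$.

A *line* is a pair $(a,z)\in[h]\times B$, and $z$ is its *slope*. Each line receives a label from $V_1$, and labels may repeat. A line $(a,z)$ with label $v$ adds two *slow* edges,
$$s_a\to\text{first node of }P_{a+2z},\qquad\text{last node of }P_{a+2z}\to t_{a+4z},$$
and four *fast* edges,
$$s_a\to v^{\rm start}\text{ of }C_{a+z},\qquad v^{\rm end}\text{ of }C_{a+z}\to\mathrm{in}_{a+2z},$$
$$\mathrm{out}_{a+2z}\to v^{\rm start}\text{ of }C'_{a+3z},\qquad v^{\rm end}\text{ of }C'_{a+3z}\to t_{a+4z}.$$

**Lemma 4.3.** *This graph is acyclic and has $D\le L+2k+8$. Moreover:*

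1. *If every label lies on a $k$-cycle, then $d(u,w)\le2k+8$ whenever $u\leadsto w$ and $u,w$ are not both on the same $P_i$.*
2. *If the label of $(a,z)$ lies on no $k$-cycle, then $d(u,w)=L+3$ for all $u\in X_a$ and $w\in Y_{a+4z}$.*

The lemma explains the exponent. The graph has size $n\approx hN$ and tests about $h^2$ labels, so under the hypothesis it should cost $h^2N\approx hn$ time. A bad label contributes about $L/h^2$ to $\rho$, so we need $L\gg h^2$. The pairs inside the paths $P_i$ always contribute about $hL^3/n^2$, so we need $hL^3\ll n^2$. Both conditions can be met as long as $h^7\ll n^2$.

### 4.2 Lower Bounds to the Number of Samples

A *pair query* returns all shortest paths from one chosen node to another. A *search query* returns all shortest paths that start or end at a chosen node. Queries may be adaptive. One sample of SILVAN can be simulated by one pair query.

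**Proposition 4.4.** *Let $100\le L\le n^{2/3}$ be an integer. Consider an algorithm that distinguishes $\rho=0$ from $\rho\ge4$, with error probability at most $1/3$, on acyclic graphs with $D\le L+2$. In the worst case it makes at least $L/108$ queries if it accesses the edges only by pair queries, and at least $\sqrt L/18$ if it does so only by search queries.*

### 4.3 HOCUS

Isolated nodes affect neither $W$ nor $R$, so we delete them and assume $n\le2|E|\le2R\le2W$. We also assume $n\ge2^{11}$, since smaller graphs can be solved exactly.

The algorithm has a budget $K\ge1$, measured in searches. For a power of two $\Delta\geq 1$, a pair $(s,t)$ has *scale* $\Delta$ if $\Delta\le d(s,t)<2\Delta$. We handle a scale either by sampling, at a cost of about $\sqrt\Delta$ searches, or by locating the long paths, at a cost of about $W/\Delta^3$ searches. For $W\approx n^2$ the two costs meet at $\Delta=n^{4/7}$, as in the lower bound.

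#### 4.3.1 Sampling Sources and Targets

A *block* consists of sets $X,Y\subseteq V$ and a scale $\Delta$. Its *value* $F$ is the sum of $d(s,t)$ over the pairs of scale $\Delta$ in $X\times Y$.

Let $U$ be the set of nodes that are reached from $X$ and reach $Y$. The block has *widths* $(x,y)$ if every node of $U$ is reached by at most $x$ nodes of $X$ and reaches at most $y$ nodes of $Y$. The widths $(|X|,|Y|)$ are always valid.

**Lemma 4.5.** *Given a block and valid widths $(x,y)$, one can compute in expected time $O(K|E|)$ an unbiased estimate of $F$ with variance at most*
$$2F^2+2F\,\frac{\Delta xy}{K^2}.$$

#### 4.3.2 Finding Hubs

A *hub* for $(s,t)$ is a node $v$ with $s\leadsto v\leadsto t$. Sampling about $n/\Delta$ nodes is likely to give a hub for a pair of scale $\Delta$, but we cannot afford a complete search from each of them. We instead confine the searches to the classes of a partition.

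A set is *convex* if it contains $v$ whenever it contains nodes $u,w$ with $u\leadsto v\leadsto w$. Convex sets have three useful properties:

- they are unions of strongly connected components;
- a search confined to one finds the true distances between its nodes;
- they meet every path in a contiguous subpath.

Given a partition into convex classes, we call the nonempty intersections of a path with the classes its *pieces*.

Let $\ell=\lceil\sqrt{\log_2n}\rceil$, $\kappa=2^\ell$ and $\Gamma=5^\ell$. The procedure `partition`$(T,q)$ takes a rate $q\in(0,1)$ and a set $T$ of *terminals*, at most one per strongly connected component. It starts from the single class $V$ and performs rounds $i=1,\dots,\ell$:

1. Make each terminal a *pivot* of this round, independently with probability $q_i=q\kappa^{i-\ell}$.
2. Search forward and backward from each pivot, inside its class.
3. Split every class. Two nodes stay together if and only if they reach the same pivots of that class and are reached by the same pivots of that class.

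**Lemma 4.6** (after [7, 11]). *The procedure takes expected time $O(\Gamma|E|)$ and returns convex classes. Moreover:*

1. *For every node $u$, the expected number of terminals in its class that reach $u$ is at most $1/q$. The same holds for the terminals in its class that $u$ reaches.*
2. *Let $P$ be a path such that no terminal both reaches $P$ and is reached from $P$. The expected number of pieces of $P$ is at most $1+\Gamma\sqrt{q|T|}$.*

With many terminals the pieces are short, and a confined search certifies only a small eccentricity. By Lemma 3.1, even a small eccentricity limits the number of terminals that pass the test. Fewer terminals in turn give longer pieces. Algorithm 1 repeats this step, doubling the certified eccentricity each time. Set $\lambda=\lceil\log_2n\rceil$ and
$$q=\frac1{(128\lambda\Gamma)^2K}.$$

> **Algorithm 1:** `findHubs`$(\Delta)$, for a power of two $64\le\Delta<n$.
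>
> 1. Sample each node independently with probability $1/\Delta$. Let $T_0$ contain the sampled node of least index from each strongly connected component that has one.
> 2. For $j=1,\dots,J$, where $J=\log_2\Delta-6$:
>    - run `partition`$(T_{j-1},q)$;
>    - search forward and backward from each node of $T_{j-1}$, inside its class;
>    - let $T_j$ contain the nodes of $T_{j-1}$ whose searches find a distance of at least $2^j$.
> 3. Return $T_J$ if $|T_J|\le2^{21}K$, and $\emptyset$ otherwise.

**Lemma 4.7.** *Algorithm 1 takes expected time $O(K\lambda^3\Gamma^2|E|)$. If $W\le K\Delta^3$, then for each pair with $\Delta\le d(s,t)<\infty$, its output contains a hub for $(s,t)$ with probability at least $1/4$.*

#### 4.3.3 HOCUS algorithm

Algorithm 2 divides the reachable pairs among $O(\log^2n)$ blocks and estimates each block. It never needs to know for which scales the condition $W\le K\Delta^3$ holds.

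> **Algorithm 2:** HOCUS$(G,\varepsilon)$, with $K=n^{2/7}$.
>
> 1. Apply Lemma 3.2 with accuracy $\varepsilon/6$ to get estimates $\tilde r(s)$. Let $\hat R=\sum_s\tilde r(s)-n$, and let $\hat r(s)$ be the least power of two that is at least $\frac65\tilde r(s)$.
> 2. For each scale $\Delta<K^2$ and each value $y$ taken by $\hat r$, create the block $X\times V$, where $X=\{s:\hat r(s)=y\}$, with widths $(|X|,y)$.
> 3. For each scale $K^2\le\Delta<n$:
>    - let $H$ be the union of the outputs of $\lceil12\ln n\rceil$ runs of `findHubs`$(\Delta)$;
>    - by complete searches from $H$, compute the sets $V^+=\{s:\Delta/2\le d(s,v)<\infty\text{ for some }v\in H\}$ and $V^-=\{t:\Delta/2\le d(v,t)<\infty\text{ for some }v\in H\}$;
>    - create the blocks $V^+\times V$, $(V\setminus V^+)\times V^-$ and $(V\setminus V^+)\times(V\setminus V^-)$, with the sizes of their sides as widths.
> 4. Estimate every block independently by Lemma 4.5 and add the results. Let $\hat W$ be the mean of $\lceil800/\varepsilon^2\rceil$ independent such sums. Return $\hat W$ and $\hat R$.

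**Theorem 4.8.** *For every unweighted digraph and all $\varepsilon,\delta\in(0,1/2]$, one can compute $\hat W$ and $\hat\rho$ such that, with probability at least $1-\delta$,*
$$|\hat W-W|\le\varepsilon W\qquad\text{and}\qquad|\hat\rho-\rho|\le\varepsilon(1+\rho),$$
*in time*
$$(n+|E|)\,n^{2/7}\,2^{O(\sqrt{\log n})}\,\varepsilon^{-2}\log(1/\delta).$$
*Given a bound $\bar D\ge D$, time $O\big((n+|E|)\sqrt{\bar D}\,\varepsilon^{-2}\log^2n\,\log(1/\delta)\big)$ also suffices.*

In particular, $(\hat\rho+\varepsilon)/(1-\varepsilon)$ is an upper confidence bound that can replace (2). Together with Lemma 3.2, the theorem also gives a relative approximation of $W/R$, the average distance among reachable pairs.

Theorems 4.1 and 4.8 determine the exponent.

**Corollary 4.9.** *Assume Hypothesis 3.3, and fix $\mu\in(0,1]$ and $\varepsilon\in(0,1/2]$. Consider estimating $\rho$ within $\varepsilon(1+\rho)$, with probability at least $2/3$, on sparse unweighted digraphs with $D\le n^\mu$. The infimum of the exponents $c$ for which time $O(n^c)$ suffices is*
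$$1+\min\{\mu/2,\ 2/7\}.$$

## 5 Conclusions

Under the All-Nodes $k$-Cycle hypothesis, the cost of SILVAN's estimate of $\rho$ on unweighted digraphs can be reduced from about $D$ traversals to about $\min\{\sqrt D,n^{2/7}\}$, and no further on sparse graphs. The constants and subpolynomial factors of Algorithm 1 are large, and we make no claim about its practical performance.

Three questions remain. The first is whether the trade-off $7\theta+3\gamma=2$ is tight for polynomial approximation factors. The second concerns weighted graphs, where $\rho$ counts hops and a hub need not reveal a path with many hops. The third is whether the lower bound follows from the hardness of detecting a single $k$-cycle.

## A Appendix

### A.1 Proofs of Section 4.1

**Behrend's set.** For large $h$, let $g=\lceil\sqrt{\log_2h}\rceil$ and $p=\lfloor h^{1/g}/4\rfloor$. Among the vectors of $\{0,\dots,p-1\}^g$, at least $p^g/(gp^2)=h^{1-o(1)}$ have the same Euclidean norm. Read these vectors as integers in base $4p$ and add $1$ to each. This gives $B\subseteq[h]$, in time $h^{1+o(1)}$.

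The added ones cancel in the equation of (3), and summing four vectors produces no carries. The equation therefore says that a point of a sphere is the average of four points of that sphere. By strict convexity, all five points coincide.

**Proof of Lemma 4.3.** Every edge either stays inside one copy of $C$ or one path $P_i$, or moves forward in the order
$$X,\ s,\ C,\ \mathrm{in},\ P,\ \mathrm{out},\ C',\ t,\ Y.$$
So the graph is acyclic. A path meets at most one $P_i$, in a contiguous segment, and has at most $2(k+1)+6=2k+8$ other nodes. This bounds $D$. It also shows that a path using at most one node of $\bigcup_iP_i$ has at most $2k+8$ edges.

*Item 1.* Take a path from $u$ to $w$. We may assume that it meets some $P_i$, and we let $p$ be its last node there. We reroute it to use only one node of $P_i$.

Suppose $u\notin P_i$. The path enters $P_i$ from $\mathrm{in}_i$, or by the slow edge of a line $(a,z)$ with $a+2z=i$. In the second case $s_a$ reaches $\mathrm{in}_i$ through $C_{a+z}$, because the label of the line lies on a $k$-cycle. In both cases $u\leadsto\mathrm{in}_i$. We continue with the edge $\mathrm{in}_i\to p$ and the rest of the original path.

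Suppose $u\in P_i$, so that $w\notin P_i$. The node after $p$ is $\mathrm{out}_i$, or it is $t_{a+4z}$ for a line with $a+2z=i$. In the second case $\mathrm{out}_i$ reaches it through $C'_{a+3z}$. In both cases we can start with the edge $u\to\mathrm{out}_i$.

*Item 2.* The slow edges of $(a,z)$ give a path of length $L+3$ from $u$ to $w$. We show that there is no other path.

Every path from $u$ to $w$ meets some $P_i$. Between $s_a$ and $P_i$ it uses one slow edge or two fast edges, and the same holds between $P_i$ and $t_{a+4z}$. A fast edge increases the position by the slope of its line, and a slow edge by twice the slope. All other edges preserve the position.

The total increase is $4z$, so by (3) all these edges have slope $z$. A line is determined by its slope together with the type and position of any one of its edges. Hence all these edges belong to $(a,z)$.

Using two fast edges of this line requires $v^{\rm start}\leadsto v^{\rm end}$ in a copy of $C$, where $v$ is its label. This is false by assumption. So the path uses both slow edges and all of $P_{a+2z}$. ∎

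**Proof of Theorem 4.1.** Suppose that such an algorithm exists. Choose $\eta>0$ with $4\eta<\zeta$ and
$$7\theta+3\gamma+10\eta<2 .$$
Halving this inequality shows that $3\theta+\gamma+4\eta<1$. In particular $\omega:=\theta+\eta<1/3$.

Fix any $k$, and take an instance of large size $N$. Constants may depend on $k$. Set
$$h=\lceil N^{\omega/(1-\omega)}\rceil,\qquad n=70(2k+8)hN,\qquad L=\lceil n^{2\theta+\gamma+3\eta}\rceil.$$
Then $h=\Theta(n^\omega)$, and
$$h^2=o(N),\qquad hL=o(n),\qquad hL^3=o(n^2),\qquad L/h^2=\Theta(n^{\gamma+\eta}).$$
In particular $L=o(N)$. The construction has at most $5h(6N+L+4)\le35hN$ nodes and at most $5h(4N+3L)+6h^2\le n$ edges. Add isolated nodes until there are exactly $n$ nodes. By Lemma 4.3, $D\le n^{2\theta+\gamma+\zeta}$.

If every label lies on a $k$-cycle, Lemma 4.3 gives
$$W\le(2k+8)(35hN)^2+5hL^3\le n^2/4+o(n^2),$$
so $\rho\le1$. Otherwise there are $N^2$ pairs at distance $L+3$, and
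$$\rho\ge N^2L/n^2=\Omega(L/h^2),$$
which exceeds $n^\gamma$ for large $N$.

One call to the algorithm therefore tests any $h|B|=h^{2-o(1)}$ nodes of $V_1$. Since $h^2\le N$, we can cover $V_1$ with $N/h^{2-o(1)}$ labelings. Repeat each call $O(\log N)$ times and take the majority. Including the construction of the graphs, the total time is
$$\frac{N}{h^{2-o(1)}}\cdot n^{1+\theta}=N^2\,n^{\theta-\omega+o(1)}=O(N^{2-\eta/2}).$$
As $\eta$ does not depend on $k$, this contradicts Hypothesis 3.3. ∎

**Proof of Corollary 4.2.** Otherwise, for all large $n$, testing whether $\bar\rho\ge n^\gamma$ would distinguish the two cases of Theorem 4.1 with error probability at most $1/3$. ∎

### A.2 Proof of Section 4.2

**Proof of Proposition 4.4.** Let $a=\lceil2n/\sqrt L\rceil$. Take a directed path on $L$ nodes, together with $a$ nodes that have an edge to its first node and $a$ nodes that have an edge from its last node. Since $L\le n/\sqrt L$, this uses at most $6n/\sqrt L\le n$ nodes. Leave the remaining nodes isolated, and permute all names uniformly at random.

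This graph has $D=L+2$ and $\rho\ge a^2L/n^2\ge4$. The edgeless graph has $\rho=0$.

Fix the random bits of the algorithm, and consider the queries it makes on the edgeless graph. On the random graph, a search query receives a different answer only if its node is not isolated, which has probability at most $6/\sqrt L$. A pair query receives a different answer only if neither of its nodes is isolated, which has probability at most $36/L$.

The two executions must differ with probability at least $1/3$. A union bound over the queries gives both claims. ∎

### A.3 Proofs of Section 4.3

**Proof of Lemma 4.5.** For $(s,t)\in X\times Y$, let $M_{st}=d(s,t)$ if the pair has scale $\Delta$, and $M_{st}=0$ otherwise. Let $n_s$ be the number of nonzero entries in row $s$, and let $F_s\le2\Delta n_s$ be their sum. Note that $\Delta\sum_sn_s\le F$.

We may assume $x,y>0$, since otherwise $F=0$. Put $\alpha=\min\{1,K/x\}$ and $\beta=\min\{1,K/y\}$. Independently, sample $X_1\subseteq X$ at rate $\alpha$ and $Y_0,Y_1\subseteq Y$ at rate $\beta$. Let $A$ be the set of *heavy* rows, those with $M_{st}>0$ for some $t\in Y_0$. The estimate is
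$$\hat F=\frac1\alpha\sum_{s\in X_1\setminus A}F_s+\frac1\beta\sum_{t\in Y_1}\sum_{s\in A}M_{st}.$$

*Time.* Two multi-source searches find $U$, which contains every path from $X$ to $Y$. We compute $\hat F$ by searching inside $U$, forward from each node of $X_1\cap U$ and backward from each node of $(Y_0\cup Y_1)\cap U$. A node is visited by at most $\alpha x+2\beta y\le3K$ searches in expectation.

*Variance.* Given $Y_0$, the two terms of $\hat F$ are independent and their means add up to $F$. So $\hat F$ is unbiased, and its variance is the expectation of the two conditional variances.

For the first term we use $n_s\beta(1-\beta)^{n_s-1}\le1$ for $n_s\geq 1$, which holds because the left side is a binomial probability. This gives
$$\frac{1-\alpha}\alpha\sum_sF_s^2(1-\beta)^{n_s}\le2\Delta F\,\frac{1-\alpha}\alpha\,\frac{1-\beta}\beta\le2\Delta F\,\frac{xy}{K^2}.$$

For the second term, each column sum over $A$ is at most $2\Delta|A|$, and these sums add up to at most $F$. The conditional variance is thus at most $2\Delta|A|F/\beta$. Since $\mathbb E|A|\le\beta\sum_sn_s\le\beta F/\Delta$, its expectation is at most $2F^2$. ∎

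**Proof of Lemma 4.6.** The set of nodes reached by a pivot is convex, and so is its complement. The same holds for the set of nodes that reach a pivot. Intersections of convex sets are convex, so all classes are convex by induction. Define also $q_0=q\kappa^{-\ell}$, which is at most $1/n$.

*Item 1 and the running time.* Condition on the partition before round $i$. List the terminals in the class of $u$ that reach $u$ as $y_1,y_2,\dots$, in an order such that $y_j$ does not reach $y_{j'}$ for $j'>j$. This is possible because they lie in different strongly connected components.

If $y_j$ is a pivot, it reaches $u$ and none of the later terminals, so these leave the class of $u$. The number that remain is at most the index of the first pivot, or the length of the list if there is none. Its expectation is at most $1/q_i$. The other direction is symmetric, and the bound is trivial for $i=0$. Taking $i=\ell$ proves item 1.

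In round $i$, each node is therefore visited by at most $2q_i/q_{i-1}=2\kappa$ searches in expectation. Refining the partition takes time linear in the total size of the visited sets. The expected time is $O(\ell\kappa|E|)=O(\Gamma|E|)$.

*Item 2.* Call a terminal *attached* to a piece $Q$ if it lies in the class of $Q$ and either reaches $Q$ or is reached from $Q$. Let $w(Q)$ be the number of attached terminals.

Condition on the partition before round $i$, and fix a piece $Q$ with $w=w(Q)$. Suppose that the round splits it into $N_Q$ pieces, and that these have $A_Q$ attached terminals in total. We claim that
$$\mathbb EN_Q\le1+q_iw,\qquad\mathbb EA_Q\le\min\{w,\ 4/q_i\}.\tag{4}$$

A pivot that is not attached does not split $Q$. An attached pivot either reaches a suffix of $Q$ or is reached from a prefix of $Q$, but not both. It therefore makes at most one cut, which proves the first bound.

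The new pieces lie in different classes, and a terminal attached to one of them was attached to $Q$. Hence $A_Q\le w$.

For the last bound, consider the attached terminals that reach $Q$. None of them is reached from $P$. Let $f(y)$ be the first node of $Q$ that $y$ reaches. For two distinct such terminals, say that $x$ *beats* $y$ if one of the following holds:

- $y\leadsto x$;
- $x$ does not reach $y$, and $f(x)$ is not after $f(y)$ on $Q$.

In every pair, at least one terminal beats the other.

Suppose that a pivot $x$ beats $y$, and let $u\in Q$ be any node that $y$ reaches. In the first case, $y$ reaches $x$ and $u$ does not. In the second case, $x$ reaches $u$ and does not reach $y$. Either way $y$ is separated from $u$, so $y$ is attached to none of the new pieces.

Order these terminals by the number of terminals that beat them, in increasing order. The first $j$ of them contain $\binom j2$ pairs, so the $j$-th is beaten by at least $(j-1)/2$ terminals. The expected number that stay attached is at most
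$$\sum_{j\ge1}(1-q_i)^{(j-1)/2}=\frac1{1-\sqrt{1-q_i}}\le\frac2{q_i}.$$
The terminals reached from $Q$ are symmetric, and (4) follows.

Let $\Phi_i=\sum_Q\sqrt{w(Q)}$ and $\Psi_i=\sum_Qw(Q)$, where the sums range over the pieces after round $i$. By the Cauchy–Schwarz inequality, used twice, the pieces that come from a given $Q$ contribute to $\Phi_i$ in expectation at most
$$\mathbb E\sqrt{N_QA_Q}\le\sqrt{\mathbb EN_Q\cdot\mathbb EA_Q}\le\sqrt{5w}.$$
Since $\Phi_0\le\sqrt{|T|}$, we get $\mathbb E\Phi_i\le5^{i/2}\sqrt{|T|}$.

Next, $\min\{w,4/q_i\}\le2\sqrt{w/q_i}$. So for $i\ge1$,
$$\mathbb E\Psi_i\le\frac{2\,\mathbb E\Phi_{i-1}}{\sqrt{q_i}}\le5^{i/2}\sqrt{|T|/q_i}.$$
The final bound also holds for $i=0$, because $\Psi_0\le|T|\le1/q_0$. By (4), the expected total number of cuts is at most
$$\sum_{i=0}^{\ell-1}q_{i+1}\,\mathbb E\Psi_i\le\kappa\sqrt{q|T|}\sum_{i=0}^{\ell-1}5^{i/2}\le(2\sqrt5)^\ell\sqrt{q|T|}\le\Gamma\sqrt{q|T|}.\qquad∎$$

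**Proof of Lemma 4.7.** By Lemma 4.6, an iteration takes expected time $O((\Gamma+1/q)|E|)$. There are $J\le\lambda$ iterations, which gives the running time.

Assume $W\le K\Delta^3$. Every node of $T_j$ was sampled and has $e(v)\ge2^j$. For $j=0$ this holds because no node is isolated. Lemma 3.1 gives
$$\mathbb E|T_j|\le\frac{4W}{\Delta\,4^j}\le\frac{4K\Delta^2}{4^j}.\tag{5}$$
In particular $\mathbb E|T_J|\le2^{14}K$, so step 3 discards $T_J$ with probability at most $1/128$.

Fix the pair $(s,t)$, and let $Z$ be the set of all its hubs. This set is a union of strongly connected components. Each $v\in Z$ satisfies $\Delta\le d(s,v)+d(v,t)<\infty$, and so $e(v)\ge\Delta/2$. By Lemma 3.1, $|Z|\le16K\Delta$.

Let $P\subseteq Z$ be the path formed by the first $\Delta$ nodes of a shortest path from $s$ to $t$. Any node that both reaches $P$ and is reached from $P$ belongs to $Z$.

*A shadow run.* Draw all coins in advance: one sampling coin for each node, and one pivot coin for each node, iteration and round. The *shadow run* uses the same coins as the real run, but removes $Z$ from the initial sample. It is independent of the sampling coins of $Z$, and its terminal sets also satisfy (5).

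Let $\mathcal B$ be the event that some sampled node of $Z$ has a successful pivot coin. Since $\sum_iq_i\le2q$,
$$\Pr(\mathcal B)\le\frac{|Z|}\Delta\cdot2qJ\le32Kq\lambda\le\frac1{512}.$$
Outside $\mathcal B$, no node of $Z$ is ever a pivot. The partitions depend only on the pivots, and whether a terminal is kept depends only on its class. By induction on $j$, the two runs then have the same partitions and the same terminals outside $Z$.

*Most nodes of $P$ stay in long pieces.* Call a node of $P$ *unlucky* if, in some iteration $j$ of the shadow run, its piece has at most $2^{j+1}$ nodes. Call it *lucky* otherwise.

The shadow terminals avoid $Z$, so item 2 of Lemma 4.6 applies to $P$, conditionally on the earlier iterations. By (5) for $T_{j-1}$ and Jensen's inequality, the expected number of pieces in iteration $j$ is at most $1+4\Gamma\sqrt{qK}\,\Delta/2^j$. The expected number of unlucky nodes is therefore at most
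$$\sum_{j=1}^J\left(2^{j+1}+8\Gamma\sqrt{qK}\,\Delta\right)\le\frac\Delta{16}+\frac{J\Delta}{16\lambda}\le\frac\Delta8 .$$

By Markov's inequality, with probability at least $3/4$ there are at least $\Delta/2$ lucky nodes. The set of lucky nodes is independent of the sampling coins of $P$. Hence some lucky node is sampled with probability at least $\frac34(1-e^{-1/2})>0.29$.

*A sampled lucky node yields a hub.* Suppose that a lucky node $u$ is sampled and that $\mathcal B$ does not occur. Let $v\in T_0\cap Z$ be the representative of the strongly connected component of $u$.

In iteration $j$, let $a$ and $a'$ be the first and last nodes of the piece of $u$. Since $P$ is a shortest path, $d(a,a')\ge2^{j+1}$. The node $v$ lies in the class of this piece, and $a\leadsto v\leadsto a'$. So one of its two searches finds a distance of at least $2^j$. This holds for every $j$, and thus $v\in T_J$.

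The probability of success is at least $0.29-1/512-1/128>1/4$. ∎

**Proof of Theorem 4.8.** As in Section 4.3, $n$ counts the non-isolated nodes. Since $n\ge2^{11}$, we have $K^2\ge64$, so the calls to Algorithm 1 are well defined.

*The blocks.* With probability at least $1-1/n$, step 1 succeeds. Then
$$r(s)\le\hat r(s)\le3r(s)\ \text{ for all }s,\qquad|\hat R-R|\le\tfrac\varepsilon6(R+n)\le\tfrac\varepsilon2R.$$

By Lemma 4.7 and a union bound over pairs, the following also holds with probability at least $1-1/n$: for each scale $\Delta\ge K^2$ with $W\le K\Delta^3$, the set $H$ contains a hub for every pair of scale $\Delta$. Condition on an outcome of steps 1–3 with both properties.

Each reachable pair is counted in exactly one block, so the values of the blocks add up to $W$. We show that every block satisfies
$$F=0\qquad\text{or}\qquad\Delta xy/K^2\le9W.\tag{6}$$

- *Blocks of step 2.* A node reached from $s\in X$ reaches at most $r(s)\le y$ nodes, so the widths are valid. Moreover $xy\le3\sum_sr(s)=3(R+n)\le9W$, and $\Delta<K^2$.

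- *The first two blocks of step 3.* Lemma 3.1 gives $|V^+|,|V^-|\le8W/\Delta^2$. Since $\Delta\ge K^2$ and $n\le K^4$,
$$\frac{\Delta xy}{K^2}\le\frac{8Wn}{\Delta K^2}\le8W.$$

- *The third block of step 3, when $W\le K\Delta^3$.* Every pair $(s,t)$ of scale $\Delta$ has a hub $v\in H$, and $d(s,v)+d(v,t)\ge\Delta$. So $s\in V^+$ or $t\in V^-$, and $F=0$.

- *The third block of step 3, when $W>K\Delta^3$.* Since $n^2=K^7$ and $\Delta\ge K^2$,
$$\frac{\Delta xy}{K^2}\le\Delta K^5\le K\Delta^3<W.$$

*Accuracy.* By (6) and Lemma 4.5, the estimate of each block has variance at most $20FW$. Each sum in step 4 is thus unbiased, with variance at most $20W^2$. By Chebyshev's inequality, $|\hat W-W|\le\varepsilon W/2$ with probability at least $9/10$.

Let $n_0$ be the number of nodes before the isolated ones were deleted, and set $\hat\rho=(\hat W-\hat R)/(n_0(n_0-1))$. Then
$$|\hat\rho-\rho|\le\frac\varepsilon2\cdot\frac{W+R}{n_0(n_0-1)}\le\frac\varepsilon2(\rho+2)\le\varepsilon(1+\rho).$$

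*Time.* Step 3 makes $O(\log^2n)$ calls to Algorithm 1 and $O(K\log^2n)$ complete searches. Its expected time is $K|E|\,2^{O(\sqrt{\log n})}$. If step 1 succeeds, there are $O(\log^2n)$ blocks, and the other steps take expected time $O(K|E|\varepsilon^{-2}\log^2n)$.

Stop the algorithm when it exceeds ten times the sum of these bounds. The total probability of failure is at most $2/n+1/10+1/10<1/3$. Taking medians of $O(\log(1/\delta))$ independent runs proves the first claim.

Given $\bar D\ge D$, use $K=\sqrt{\bar D}$ and omit step 3. Every reachable pair then has a scale $\Delta<K^2$, and the analysis of the blocks of step 2 does not depend on the value of $K$. This proves the second claim. ∎

**Proof of Corollary 4.9.** The upper bound is Theorem 4.8, with $\bar D=n^\mu$ for its second claim.

For the lower bound, let $0<\theta<\min\{\mu/2,2/7\}$. Choose $\gamma,\zeta>0$ with $7\theta+3\gamma<2$ and $2\theta+\gamma+\zeta\le\mu$. An estimate within $(1+\rho)/2$ is at most $2$ when $\rho\le1$, and at least $(n^\gamma-1)/2$ when $\rho\ge n^\gamma$. For large $n$ it distinguishes the two cases, so by Theorem 4.1 it cannot be computed in time $O(n^{1+\theta})$. ∎
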